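# Computational lower bounds in latent models: a short proof by counting flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even, Giraud and Verzelen proved that low-degree polynomials cannot cluster a Gaussian mixture below the BBP threshold, with the exact constant, when the number of groups is not too large. We give a short, self-contained proof of their theorem. A Fourier expansion in the labels writes each relevant cumulant as a sum over the nowhere-zero flows of a graph. The required bound then follows because a flow is determined by its values outside a spanning forest. No recursion on cumulants and no decomposition of graphs is needed. The proof gives a stronger statement, and it extends to their lower bounds for sparse clustering and biclustering.

## 1. Introduction

To cluster $n$ points of $\mathbb R^p$ into $K$ groups, the known efficient algorithms often need a stronger signal than exhaustive search does. Much of the evidence that this statistical-computational gap is real comes from low-degree (LD) lower bounds. These show that no polynomial of degree $D$ in the data does much better than a constant, for $D$ somewhat larger than $\log n$; see the survey [18].

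Schramm and Wein [13] reduced such bounds to the control of a series of squared cumulants. The geometric growth rate of this series determines the threshold. To obtain the exact constant, one therefore cannot lose a factor exponential in the degree, either in the size of the cumulants or in their number.

Even, Giraud and Verzelen [8] achieved this for Gaussian mixtures. Take uniform labels, centers drawn from $\mathcal N(0,\bar\Delta^2I_p/p)$, and standard Gaussian noise. Let $MMSE_{\le D}$ be the smallest quadratic risk of a degree-$D$ polynomial for the indicator that points 1 and 2 have the same label. Their main theorem [8, Theorem 3.1] states that if

$$D^5\le p\qquad\text{and}\qquad \zeta_0:=\frac{\bar\Delta^4}{p}\max\Big(D^{18},\frac n{K^2}\Big)<1, \tag{1}$$

then

$$MMSE_{\le D}\ \ge\ \frac1K-\frac1{K^2}\Big[1+\frac{\zeta_0}{(1-\sqrt{\zeta_0})^3}\Big]. \tag{2}$$

The level $\bar\Delta^4=pK^2/n$ is the BBP threshold [1], predicted for this problem in [11].

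The proof in [8] first conditions on the labels and then uses ten further lemmas. One induction bounds the cumulants by an auxiliary function on a family of subsets, and a second bounds that function. The non-zero terms are then counted by decomposing bipartite multigraphs into paths and "lollipops".

### 1.1. Our contributions

**Bounding cumulants by flows.** We keep the Schramm–Wein inequality and the conditioning step of [8], and reprove each in a few lines. The rest is replaced by three observations.

1. One use of the Cauchy–Schwarz inequality separates rows from columns. The sum over columns is then a $\chi^2$ moment.
2. Each remaining cumulant is an explicit sum over flows. Its combinatorial factor is at most $g^{g-1}$, where $g$ is the number of independent cycles of the graph, however many edges there are (Theorem 2.5).
3. The graphs can be counted as words, with one multinomial coefficient. Connectivity can be ignored in this count (Lemma B.1).

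**Clustering Gaussian mixtures.** Theorem 3.1 implies (2) for all parameters satisfying (1). It assumes $D^2\le p$ instead of $D^5\le p$, and has $D^3$ in place of $D^{18}$. Its remainder is also smaller, so it is informative up to the BBP threshold even for fixed $K$. The complete proof consists of Section 2 and Appendices A and B.

**Sparse clustering and biclustering.** With flows modulo $2K$, the same argument gives Theorems 4.1 and 5.1 of [8], again with smaller powers of $D$. One inequality in the latter needs a correction, described in Section 5.

### 1.2. Related literature

**LD bounds for clustering.** The threshold was first obtained for $p\ge n$, up to logarithmic factors, in [7]. Even [6] recently extended the bound of [8] to missing data. For complete data, his Theorem 2 assumes $D^5\le p$, has $D^9$ in place of $D^{18}$, and has a larger remainder. Almost orthonormal bases [2] lead to further barriers in moderate dimension, up to logarithmic factors [3]; see [4, 5] for the case of more groups than dimensions.

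Two recent approaches simplify LD lower bounds but reach different conclusions. The criterion of [16] assumes non-negative cumulants and loses polylogarithmic factors. The reductions of [12] are conditional on the low-degree heuristic. Our comparison with these later works concerns their statements. The proof in [8] is the simplest earlier proof of (2) that we know.

**Origin of the ideas.** Conditioning on the latent variables is due to [8]. Sohn and Wein [14] showed that exact constants follow once all combinatorial losses are charged to excess edges. This is done by recursion in [14, 8, 9]. The vanishing of terms with a vertex of degree one appears already in [10]. The Fourier duality between colourings and nowhere-zero flows is classical [17, 15]. What we add is its use for cumulants, through Lemma 2.4(ii), and the short summation that follows.

### 1.3. Organisation and notation

Section 2 develops the technique. Sections 3–5 state the three lower bounds, and Section 6 discusses the limits of the method. The remaining proofs are in the appendix.

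**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_m=\mathbb Z/m\mathbb Z$, and assume $n\ge2$. A pairing is a partition into blocks of size two. The joint cumulant is denoted by $\mathrm{Cum}$; Appendix A recalls its properties. Graphs may have loops and multiple edges, and a loop adds two to the degree.

The noise variance is $\sigma^2=1$, as in the proofs of [8]. This loses nothing, since rescaling $Y$ preserves degrees. (The factor $\sigma^{-4}$ printed in [8, Theorem 3.1] is superfluous, as $\bar\Delta$ is already normalised there.)

## 2. Proof technique for LD bounds

### 2.1. Low-degree framework

Let $U=[n]\times[p]$. We observe $Y=X+E\in\mathbb R^U$ and wish to estimate a real function $x$ of a latent variable $Z$ that takes finitely many values.

**Assumption 1.** Given $Z$, the signal $X$ is a centered Gaussian vector with $\mathbb E[X_uX_{u'}\mid Z]=\lambda^2\Sigma_{uu'}$, where $\Sigma=\Sigma(Z)$. The noise $E$ is independent of $(Z,X)$ and has i.i.d. $\mathcal N(0,1)$ entries.

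By orthogonal projection,

$$MMSE_{\le D}:=\inf_{\deg f\le D}\mathbb E[(f(Y)-x)^2]=\mathbb E[x^2]-corr_{\le D}^2,$$

where $corr_{\le D}$ is the supremum of $\mathbb E[xf(Y)]$ over polynomials with $\deg f\le D$ and $\mathbb E[f(Y)^2]=1$. For a word $\mathbf u\in U^d$, put $\kappa(\mathbf u)=\mathrm{Cum}(x,X_{u_1},\dots,X_{u_d})$. The following inequality is proved in Appendix A.

**Proposition 2.1** ([13, Theorem 2.2]). *We have*

$$corr^2_{\le D}\le\sum_{d=0}^D\frac1{d!}\sum_{\mathbf u\in U^d}\kappa(\mathbf u)^2 .$$

### 2.2. Conditioning on the latent variables

The next identity is the one in [8, Theorem 2.5]. We do not need the recursive inequality that accompanies it there.

**Lemma 2.2.** *For a pairing $\pi$ of $[d]$, let $C_\pi(\mathbf u)=\mathrm{Cum}\big(x,(\Sigma_{u_su_{s'}})_{\{s,s'\}\in\pi}\big)$. Then $\kappa(\mathbf u)=\lambda^d\sum_\pi C_\pi(\mathbf u)$. In particular, $\kappa(\mathbf u)=0$ for odd $d$.*

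*Proof.* Integrating over $X$ given $Z$,

$$\log\mathbb E\exp\Big(t_0x+\sum_st_sX_{u_s}\Big)=\log\mathbb E\exp\Big(t_0x+\frac{\lambda^2}2\sum_{s,s'}t_st_{s'}\Sigma_{u_su_{s'}}\Big).$$

Take the coefficient of $t_0t_1\cdots t_d$. On the right, this monomial arises once for each way of writing $t_1\cdots t_d$ as a product of factors $t_st_{s'}$ with $s<s'$, that is, once for each pairing. $\square$

For $\mathbf u\in U^{2l}$, write $C(\mathbf u)$ for $C_\pi(\mathbf u)$ when $\pi=\{\{1,2\},\dots,\{2l-1,2l\}\}$. Let $N(\mathbf u)$ be the number of pairings $\pi$ such that none of the variables $\Sigma_{u_su_{s'}}$, $\{s,s'\}\in\pi$, is almost surely zero.

**Proposition 2.3.** *Under Assumption 1,*

$$corr^2_{\le D}\le\mathbb E[x]^2+\sum_{1\le l\le D/2}S_l,\qquad S_l:=\frac{\lambda^{4l}}{2^l\,l!}\sum_{\mathbf u\in U^{2l}}N(\mathbf u)\,C(\mathbf u)^2. \tag{3}$$

*Proof.* The sum in Lemma 2.2 has at most $N(\mathbf u)$ non-zero terms. By the Cauchy–Schwarz inequality, $\kappa(\mathbf u)^2\le\lambda^{4l}N(\mathbf u)\sum_\pi C_\pi(\mathbf u)^2$. Since $N$ is invariant under permutations of the positions, $\sum_{\mathbf u}N(\mathbf u)C_\pi(\mathbf u)^2$ is the same for all $(2l)!/(2^ll!)$ pairings. Now apply Proposition 2.1. $\square$

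From now on we write the letters of $\mathbf u\in U^{2l}$ as $(i_1,j_1),(i'_1,j'_1),\dots,(i_l,j_l),(i'_l,j'_l)$. Its *row word* is $\mathbf i=(i_1,i'_1,\dots,i_l,i'_l)$, and its *column word* is defined likewise.

### 2.3. Deriving bounds on cumulants from flows

Consider a directed graph and an abelian group $\Gamma$. A map $a$ from the edges to $\Gamma$ is a *flow* if, at each vertex, the sum over incoming edges equals the sum over outgoing edges. It is *nowhere zero* if no edge has value $0$. We say that a partition $\pi$ of the edges *splits* $a$ if $a\mathbf 1_B$ is a flow for every block $B\in\pi$.

Let $R$ be the set of edges outside a maximal spanning forest. Its size is the *cycle rank*

$$g=\#\text{edges}-\#\text{vertices}+\#\text{components}.$$

**Lemma 2.4.** *In a graph with at least one edge:*

*(i) a flow is determined by its restriction to $R$;*

*(ii) every nowhere-zero flow $a$ satisfies $\sum_{\pi\text{ splits }a}(|\pi|-1)!\le g^{g-1}$.*

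*Proof.* The support of a flow has no vertex of degree one. So a flow supported on a forest is zero, which gives (i) by taking differences.

For (ii), note that $R\neq\emptyset$ by (i), and fix $s_0\in R$. The sum counts the ordered partitions $(B_1,\dots,B_m)$ that split $a$ and have $s_0\in B_1$. Each $B_t$ is the support of the non-zero flow $a\mathbf 1_{B_t}$. By (i), the set $B_t\cap R$ is non-empty and determines $B_t$. Hence $m\le g$, and the ordered partition is determined by the block indices of the $g-1$ edges of $R\setminus\{s_0\}$. $\square$

Let $k^*_1,\dots,k^*_n$ be independent and uniform on $[K]$. In the rest of the paper,

$$M_{ii'}=\mathbf 1\{k^*_i=k^*_{i'}\},\qquad x=M_{12},\qquad\text{so that}\quad\mathbb E[x]=\mathbb E[x^2]=1/K.$$

Given a row word $\mathbf i\in[n]^{2l}$ with $l\ge1$, set $(i_0,i'_0)=(1,2)$. Let $G(\mathbf i)$ be the graph formed by the edges $i_s\to i'_s$, $s=0,\dots,l$, and their endpoints. Define

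$$c(\mathbf i)=\mathrm{Cum}\big(M_{i_0i'_0},M_{i_1i'_1},\dots,M_{i_li'_l}\big).$$

**Theorem 2.5.** *We have $c(\mathbf i)=0$ unless $G(\mathbf i)$ is connected and has no vertex of degree one. In that case, if $G(\mathbf i)$ has $v$ vertices and cycle rank $g=l+2-v$,*

$$|c(\mathbf i)|\le g^{g-1}K^{-(v-1)} .$$

*Proof.* If $G(\mathbf i)$ is disconnected, the cumulant vanishes by independence. Let $\omega$ be a primitive $K$-th root of unity, and expand each argument as

$$M_{i_si'_s}=\frac1K\sum_{a_s\in\mathbb Z_K}\omega^{a_s(k^*_{i_s}-k^*_{i'_s})}.$$

The term $a_s=0$ is constant and does not contribute to the cumulant. For any set $B$ of edges, averaging over each label gives

$$\mathbb E\prod_{s\in B}\omega^{a_s(k^*_{i_s}-k^*_{i'_s})}=\mathbf 1\{a\mathbf 1_B\text{ is a flow}\}.$$

A map that is split by some partition is a sum of flows, hence a flow. Multilinearity and the moment formula (6) therefore give

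$$c(\mathbf i)=K^{-(l+1)}\sum_{\substack{a\text{ nowhere-zero}\\ \mathbb Z_K\text{-flow}}}\ \ \sum_{\pi\text{ splits }a}(-1)^{|\pi|-1}(|\pi|-1)!\,. \tag{4}$$

If some vertex has degree one, the outer sum is empty. Otherwise, by Lemma 2.4, it has at most $K^g$ terms, each of modulus at most $g^{g-1}$. Finally, $g-(l+1)=-(v-1)$. $\square$

*Remark.* When $G(\mathbf i)$ is a cycle, there are $K-1$ nowhere-zero flows, and only the one-block partition splits them. Thus $c(\mathbf i)=(K-1)K^{-v}$, and the bound loses only the factor $K/(K-1)$, whatever the length. Cycles determine the BBP threshold, which is why its constant is preserved.

## 3. Clustering Gaussian mixtures

**Set-up.** We use the prior of [8].

**Definition 1.** Let $\mu_{kj}$, $(k,j)\in[K]\times[p]$, be i.i.d. $\mathcal N(0,\lambda^2)$ and independent of $k^*$, with $\lambda^2=\bar\Delta^2/p$. Set $X_{ij}=\mu_{k^*_ij}$.

Our main result is proved in Appendix B.

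**Theorem 3.1.** *Suppose that $D^2\le p$ and $\zeta:=\frac{\bar\Delta^4}p\max\big(D^3,\frac n{K^2}\big)<1$. For the prior of Definition 1,*

$$MMSE_{\le D}\ge\frac1K-\frac1{K^2}\Big[1+\frac{6\,\bar\Delta^4/p}{(1-\zeta)^2}\Big]. \tag{5}$$

**Corollary 3.2** ([8, Theorem 3.1]). *Condition (1) implies (2).*

*Proof.* For $D\le1$ the sum over $l$ in (3) is empty, and (2) follows. For $D\ge2$, Theorem 3.1 applies, and $6\bar\Delta^4/p\le\zeta\le\zeta_0$. Moreover, $(1-\zeta)^2\ge(1-\sqrt{\zeta_0})^3$. $\square$

For example, suppose that $D^2\le p$, $D^3\le n/K^2$ and $\bar\Delta^4\le(1-\varepsilon)pK^2/n$. Then (5) gives

$$MMSE_{\le D}\ge\mathrm{var}(x)-\frac6{\varepsilon^2n}.$$

For fixed $\varepsilon$, the corresponding remainder in (2) is of order $1/K^2$.

## 4. Sparse clustering

**Set-up.** The centers are now supported on a random set of columns, and are symmetrised as in [8].

**Definition 2.** Let $\rho\in(0,1]$ and $\lambda^2=\bar\Delta^2/(\rho p)$. Set $X_{ij}=z_j\varepsilon_i\nu_{k^*_ij}$. Here $z_j$ is Bernoulli$(\rho)$, $\varepsilon_i$ is a uniform sign and $\nu_{kj}\sim\mathcal N(0,\lambda^2)$. These variables are independent of each other and of $k^*$.

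**Theorem 4.1.** *Suppose that $\zeta:=\frac{\bar\Delta^4}{\rho^2p^2}\max\big(D^8,\,D^5n,\,D^5\rho^2p,\,\rho^2p\frac n{K^2}\big)<1$. For the prior of Definition 2,*

$$MMSE_{\le D}\ge\frac1K-\frac1{K^2}\Big[1+\frac\zeta{1-\zeta}\Big].$$

The proof is in Appendix C. This implies [8, Theorem 4.1], which has $D^{14}$ and $D^7$ in place of $D^8$ and $D^5$, and the larger remainder $\zeta/(1-\sqrt\zeta)^3$.

## 5. Biclustering

**Set-up.** The columns now carry labels as well.

**Definition 3.** Set $X_{ij}=\varepsilon_i\varepsilon'_j\nu_{k^*_i\tau_j}$. Here $\tau_j$ is uniform on $[L]$, $\varepsilon_i$ and $\varepsilon'_j$ are uniform signs, and the entries of $\nu\in\mathbb R^{K\times L}$ are $\mathcal N(0,\lambda^2)$. These variables are independent of each other and of $k^*$.

**Theorem 5.1.** *Consider the prior of Definition 3.*

*(i) If $\zeta:=\lambda^4D^6\max\big(n,p,\frac{np}{K^2},\frac{np}{L^2}\big)<1$, then*

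$$MMSE_{\le D}\ge\frac1K-\frac1{K^2}\Big[1+\frac\zeta{1-\zeta}\Big].$$

*(ii) If $\zeta':=\lambda^4D\,\frac{5p^2}L\max\big(D^3,\frac n{K^2}\big)<1$, then*

$$MMSE_{\le D}\ge\big(1-L\,5^{-5p/(2L)}\big)\Big(\frac1K-\frac1{K^2}\Big[1+\frac{\zeta'}{1-\zeta'}\Big]\Big)_+ .$$

The proof is in Appendix D. Part (i) implies the first bound of [8, Theorem 5.1], which has $D^8$ in place of $D^6$.

The second bound there is printed without the term $-1/K^2$. That term is necessary: without it, the bound exceeds $\mathrm{var}(x)$ for large $p/L$ and small $\lambda$. Part (ii) implies the bound with this term restored and the second factor read as a positive part.

## 6. Discussion and open problems

Formula (4) uses the uniformity of the labels. For unequal group probabilities, the moments of the characters are no longer indicators of flows, and we do not know an equally short argument. We also do not know whether the exponent in $D^3$ can be lowered.

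Our proof starts from Proposition 2.1 and inherits its limits. In particular, it does not reach the barriers above the BBP threshold found in [3].

## Appendix A. Background on cumulants

The cumulant $\mathrm{Cum}(V_1,\dots,V_m)$ is the coefficient of $t_1\cdots t_m$ in $\log\mathbb E\exp(\sum_st_sV_s)$. It vanishes if the arguments form two non-empty independent families, since the logarithm then splits into a sum. In particular, it vanishes if $m\ge2$ and one argument is constant. Expanding the logarithm gives

$$\mathrm{Cum}(V_1,\dots,V_m)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{s\in B}V_s, \tag{6}$$

where $\pi$ runs over the partitions of $[m]$. So the cumulant is symmetric and multilinear, also for complex variables.

*Proof of Proposition 2.1.* We give the argument of [13] in dual form, in the spirit of [14]. For $\alpha\in\mathbb N^U$, let $\kappa_\alpha$ be the common value of $\kappa(\mathbf u)$ on the $|\alpha|!/\alpha!$ words in which each $u$ occurs $\alpha_u$ times. Differentiating $\log\mathbb E\,e^{t_0x+\langle t,X\rangle}$ at $t_0=0$ gives, for small $t$,

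$$\sum_\alpha\frac{\kappa_\alpha t^\alpha}{\alpha!}=\frac{\mathbb E[xe^{\langle t,X\rangle}]}{\mathbb E[e^{\langle t,X\rangle}]}=\frac{\mathbb E[xe^{\langle t,Y\rangle}]}{\mathbb E[e^{\langle t,Y\rangle}]}.$$

Clear the last denominator and compare coefficients. This gives the first equality below for monomials, hence for all $f$ of degree at most $D$:

$$\mathbb E[xf(Y)]=\sum_{|\alpha|\le D}\frac{\kappa_\alpha}{\alpha!}\mathbb E[\partial^\alpha f(Y)]=\mathbb E\Big[f(Y)\sum_{|\alpha|\le D}\frac{\kappa_\alpha}{\alpha!}H_\alpha(E)\Big].$$

The second equality is Gaussian integration by parts in $E$. Here the $H_\alpha$ are the Hermite polynomials, which satisfy $\mathbb E[H_\alpha(E) H_\beta(E)]=\alpha!\,\mathbf 1\{\alpha=\beta\}$. The Cauchy–Schwarz inequality gives $corr_{\le D}^2\le\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$, which is the claim. $\square$

## Appendix B. Proof of Theorem 3.1

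Assumption 1 holds with $Z=k^*$ and $\Sigma_{(i,j),(i',j')}=M_{ii'}\mathbf 1\{j=j'\}$. Fix $1\le l\le D/2$ and put $T=\max(D^3,n/K^2)$. We have

$$C(\mathbf u)=c(\mathbf i)\prod_{s=1}^l\mathbf 1\{j_s=j'_s\}.$$

**The columns.** Here $N(\mathbf u)$ counts the pairings that match equal column indices. By Wick's formula, $N(\mathbf u)=\mathbb E\prod_s\gamma_{j_s}\gamma_{j'_s}$ with $\gamma\sim\mathcal N(0,I_p)$. Summing over the column words in (3) gives

$$S_l=\lambda^{4l}\,\mathbb E\|\gamma\|^{2l}\,Q_l,\qquad Q_l:=\frac1{2^l\,l!}\sum_{\mathbf i\in[n]^{2l}}c(\mathbf i)^2 .$$

Since $l^2\le D^2/4\le p/4$,

$$\mathbb E\|\gamma\|^{2l}=p(p+2)\cdots(p+2l-2)\le p^le^{l(l-1)/p}\le\tfrac32\,p^l. \tag{7}$$

**The rows.** Let $\mathcal I_{l,r}$ be the set of words $\mathbf i\in[n]^{2l}$ such that $G(\mathbf i)$ has $r+2$ vertices, all of degree at least two. The degrees sum to $2l+2$, so only $0\le r\le l-1$ can occur. The following count is proved in Section B.1.

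**Lemma B.1.** *With $b=l-1-r\ge0$,*

$$\frac{|\mathcal I_{l,r}|}{2^l\,l!}\le l\,n^r\,\frac{(2l^3)^b}{(2b)!}.$$

If $\mathbf i\in\mathcal I_{l,r}$ and $G(\mathbf i)$ is connected, its cycle rank is $b+1$. So Theorem 2.5 gives, for all $\mathbf i\in\mathcal I_{l,r}$,

$$c(\mathbf i)^2\le(b+1)^{2b}K^{-2(r+1)}\le3^b(2b)!\,K^{-2(r+1)} .$$

The last step multiplies the inequalities $(b+1)^b\le(2b)!/b!$ and $(b+1)^b=b!\prod_{m=1}^b(1+1/m)^m\le3^bb!$. Words outside the sets $\mathcal I_{l,r}$ have $c(\mathbf i)=0$. Since $6l^3\le\frac34D^3$, we obtain

$$Q_l\le\frac l{K^2}\sum_{b=0}^{l-1}\Big(\frac n{K^2}\Big)^{l-1-b}(6l^3)^b\le\frac{l\,T^{l-1}}{K^2}\sum_{b\ge0}\Big(\frac34\Big)^b=\frac{4l\,T^{l-1}}{K^2}. \tag{8}$$

**Conclusion.** We have $\lambda^4p=\bar\Delta^4/p$ and $\zeta=\lambda^4pT$. By (7) and (8),

$$S_l\le\frac6{K^2}\,\frac{\bar\Delta^4}p\,l\,\zeta^{l-1}.$$

Inserting this in (3) and using $\sum_{l\ge1}l\zeta^{l-1}=(1-\zeta)^{-2}$ proves (5). $\square$

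### B.1. Proof of Lemma B.1

In a word of $\mathcal I_{l,r}$, the letters 1 and 2 each occur at least once, and the $r$ other letters each occur at least twice. Every such word can therefore be produced in three steps.

1. Choose the set of $r$ other letters.
2. Reserve one position for 1, one for 2, and two for each other letter.
3. Fill the remaining $2b$ positions with any of these $r+2$ letters.

Hence

$$|\mathcal I_{l,r}|\le\frac{n^r}{r!}\cdot\frac{(2l)!}{2^r(2b)!}\cdot(r+2)^{2b}.$$

From $\binom{2l}l\le2^{2l-1}$ we get

$$\frac{(2l)!}{2^l\,l!\;2^r\,r!}\le2^b\,\frac{l!}{r!}\le2^b\,l^{b+1}.$$

Finally $(r+2)^{2b}\le l^{2b}$, because $r+2\le l$ whenever $b\ge1$. $\square$

## Appendix C. Proof of Theorem 4.1

Put $A_{ii'}=\varepsilon_i\varepsilon_{i'}M_{ii'}$. We use the following signed version of Theorem 2.5, proved in Section C.1.

**Lemma C.1.** *Let $W_0=1$, and let $(W_1,\dots,W_l)$ be a bounded random vector independent of $(k^*,\varepsilon)$. Suppose that $\prod_{B\in\pi}|\mathbb E\prod_{s\in B}W_s|\le w$ for every partition $\pi$ of $\{0,\dots,l\}$. Then*

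$$C:=\mathrm{Cum}(x,W_1A_{i_1i'_1},\dots,W_lA_{i_li'_l})$$

*vanishes unless $\mathbf i\in\mathcal I_{l,r}$ for some $r$. In that case, if $G(\mathbf i)$ has $h+1$ components and $b=l-1-r$, then $h\le r$ and*

$$|C|\le w\,l^{b+h}K^{-(r+1-h)}.$$

Assumption 1 holds with $\Sigma_{(i,j),(i',j')}=z_jA_{ii'}\mathbf 1\{j=j'\}$. Fix $1\le l\le D/2$. Only words with $j_s=j'_s$ for all $s$ contribute to $S_l$.

Call $s$ a *repeat* if $j_s\in\{j_1,\dots,j_{s-1}\}$, and let $m\le l-1$ be the number of repeats. Lemma C.1 applies to $C(\mathbf u)$ with $W_s=z_{j_s}$ and $w=\rho^{l-m}$.

If $C(\mathbf u)\ne0$, then $h\le m$. Indeed, link each repeat $s$ to the first edge with column $j_s$. If $h>m$, these $m$ links cannot connect the $h+1$ components of $G(\mathbf i)$. The arguments of $C(\mathbf u)$ then form two families that share no row and no column, and such families are independent.

There are at most $p^{l-m}l^{2m}$ sequences $(j_1,\dots,j_l)$ with $m$ repeats. If column $j$ occurs $n_j$ times in such a sequence, then $N(\mathbf u)=\prod_{j:\,n_j\ge1}(2n_j-1)!!\le(2l)^m$. Combine these bounds with Lemmas B.1 and C.1, and use $2l^3\le D^3$ and $l^2\le D^2$. This gives

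$$S_l\le\frac{\lambda^{4l}\,l}{K^2}\sum_{\substack{0\le m,r\le l-1\\0\le h\le\min(m,r)}}\Big[(\rho^2p)^{l-m}(D^3)^m\Big]\Big[(D^2n)^h\Big(\frac n{K^2}\Big)^{r-h}(D^5)^{l-1-r}\Big].$$

Let $T=\max(D^8,D^5n,D^5\rho^2p,\rho^2pn/K^2)$, so that $\zeta=\lambda^4T$. The first bracket has $l$ factors and the second has $l-1$. Match each factor $D^2n$ with a factor $D^3$, which is possible since $h\le m$. Match the other factors of the second bracket with any unused factors of the first.

Each matched product is at most $T$, and the one unmatched factor is at most $T/D^5$. The sum has at most $l^3$ terms and $l^4\le D^5$, so $S_l\le\zeta^l/K^2$. Proposition 2.3 concludes the proof. $\square$

### C.1. Proof of Lemma C.1

The variables $\xi_i=k^*_i+K\mathbf 1\{\varepsilon_i=-1\}$ are independent and uniform on $\mathbb Z_{2K}$. For a primitive $2K$-th root of unity $\omega$,

$$x=\frac1K\sum_{a\in\mathbb Z_{2K}\text{ even}}\omega^{a(\xi_1-\xi_2)},\qquad A_{ii'}=\frac1K\sum_{a\in\mathbb Z_{2K}\text{ odd}}\omega^{a(\xi_i-\xi_{i'})}.$$

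Drop the constant term of $x$ and expand as for (4):

$$C=K^{-(l+1)}\sum_a\ \sum_{\pi\text{ splits }a}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{s\in B}W_s .$$

Here $a$ runs over the nowhere-zero $\mathbb Z_{2K}$-flows with $a_0$ even and $a_1,\dots,a_l$ odd. There is no such flow if a vertex has degree one. Otherwise, each edge has at most $K$ allowed values, so Lemma 2.4 gives $|C|\le w\,g^{g-1}K^{g-l-1}$, with $g=b+h+1$.

Vertices 1 and 2 lie in the same component, so $h\le r$ and hence $g\le l$. Finally, $g-l-1=-(r+1-h)$. $\square$

## Appendix D. Proof of Theorem 5.1

### D.1. Proof of (i)

Put $A'_{jj'}=\varepsilon'_j\varepsilon'_{j'}\mathbf 1\{\tau_j=\tau_{j'}\}$, so that $\Sigma_{(i,j),(i',j')}=A_{ii'}A'_{jj'}$. Fix $1\le l\le D/2$ and a word with $C(\mathbf u)\neq0$. Let $H$ be the graph formed by the edges $\{j_s,j'_s\}$, $s\in[l]$. Say it has $q$ vertices and $h'$ components.

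Flipping $\varepsilon'_j$ preserves the law and multiplies $C(\mathbf u)$ by $(-1)^{\deg_H(j)}$. So all degrees of $H$ are even, and $q\le l$.

Take $W_s=A'_{j_sj'_s}$, and let $F$ be a maximal spanning forest of $H$. For every $B$ we have $|\mathbb E\prod_{s\in B}W_s|\le L^{-|B\cap F|}$. So Lemma C.1 applies with $w=L^{-(q-h')}$; let $r$ and $h$ be as in that lemma.

Link each edge $s\in[l]$ to the first edge of its component in $H$, unless it is that edge. As in Appendix C, these $l-h'$ links must connect the components of $G(\mathbf i)$. Thus $h\le l-h'$, and

$$(r-h)+(q-h')\ge m:=\max(r+q-l,0).$$

Consequently $C(\mathbf u)^2\le l^{2l-2}K^{-2}\min(K,L)^{-2m}$.

For given $(r,q)$ there are at most $n^rD^{2l}$ row words and $p^ql^{2l}$ column words, since $r+2\le D$ and $q\le l$. Also $N(\mathbf u)\le(2l-1)!!\le2^ll!$. Let $T=\max(n,p,np/K^2,np/L^2)$. Since $m\le\min(r,q)$,

$$\frac{n^rp^q}{\min(K,L)^{2m}}=n^{r-m}p^{q-m}\Big(\frac{np}{\min(K,L)^2}\Big)^m\le T^{r+q-m}\le T^l .$$

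There are at most $l^2$ pairs $(r,q)$. Hence $S_l\le\lambda^{4l}D^{2l}l^{4l}T^l/K^2\le\zeta^l/K^2$, and Proposition 2.3 gives (i). $\square$

### D.2. Proof of (ii)

Condition on $(\tau,\varepsilon,\varepsilon')$, which is independent of $k^*$. Allowing the polynomial to depend on these variables can only reduce the risk. The known signs can be removed from $Y$ without changing degrees or the law of the noise. We are left with $\Sigma_{(i,j),(i',j')}=M_{ii'}\mathbf 1\{\tau_j=\tau_{j'}\}$, so that

$$C(\mathbf u)=c(\mathbf i)\prod_{s=1}^l\mathbf 1\{\tau_{j_s}=\tau_{j'_s}\}.$$

By the Chernoff bound, every column group has size at most $5p/L$, except on an event of probability at most $L(e^4/5^5)^{p/L}\le L\,5^{-5p/(2L)}$. Outside this event, at most $(5p^2/L)^l$ column words contribute to $S_l$, and $N(\mathbf u)\le(2l-1)!!\le D^l$.

Inequality (8) does not use the condition $D^2\le p$. With $T=\max(D^3,n/K^2)\ge4l$, it gives

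$$S_l\le\Big(\lambda^4D\,\frac{5p^2}L\Big)^l\,\frac{4l\,T^{l-1}}{K^2}\le\frac{(\zeta')^l}{K^2}.$$

By Proposition 2.3, the conditional risk is then at least $1/K-1/(K^2(1-\zeta'))$. It is always non-negative, so taking expectations gives (ii). $\square$
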